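# Sharp parameter conditions and linear counterexamples for a Mann type method for split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Ansari and Yao proved weak convergence of a Mann type extragradient-like algorithm to a common solution of a split feasibility problem and a nonexpansive fixed point problem. We ask how far their conditions on the Mann weights $\alpha_n$ and the steps $\lambda_n$ can be weakened, assuming throughout that a common solution exists and that $\sup_n\lambda_n<2/\|A\|^2$. The conditions $\sum\alpha_n(1-\alpha_n)=\sum(1-\alpha_n)\lambda_n=\infty$ are necessary for convergence on all problems. We show that they suffice in finite dimensions, but do not guarantee even weak convergence in infinite dimensions. For one orthogonal operator and one linear equation, the cluster points of the iterates can fill a whole sphere. We then obtain two exact criteria for weak convergence on all problems, among parameters satisfying the divergence conditions. First, given weights work with all steps below a given bound $\{\Lambda_n\}$ if and only if $\sum_I(1-\alpha_n)\Lambda_n\le L(1+\sum_I\alpha_n(1-\alpha_n))$ for some $L$ and all finite intervals $I$ of indices. Second, given steps work with all weights if and only if they lie within constant factors of a sequence of bounded variation.

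**Keywords** Split feasibility problems · Fixed point problems · Mann type iterative methods · Weak convergence · Vanishing step sizes · Products of projections · Counterexamples

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25 · 65J15

## 1 Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets, and let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point of $\Gamma=C\cap A^{-1}Q$. After rescaling $A$ and $Q$, we may and shall assume that $\|A\|=1$. Byrne's CQ algorithm [4], studied in infinite dimensions by Xu [20], iterates the mapping
$$V_\lambda=P_C(I-\lambda A^*(I-P_Q)A).$$

Suppose that $S:C\to C$ is nonexpansive and that $F:=\mathrm{Fix}(S)\cap\Gamma\neq\emptyset$. To find a point of $F$, Ceng, Ansari and Yao [7] introduced the Mann type extragradient-like algorithm
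$$
\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nV_{\lambda_n}x_n,\\
z_n=V_{\lambda_n}y_n,\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sz_n,\qquad n\ge0,
\end{cases}\tag{1.1}
$$
where $x_0\in\mathcal H_1$, $\alpha_n,\beta_n\in[0,1]$, $\lambda_n>0$ and $\sup_n\lambda_n<2$. Their Theorem 3.2 gives weak convergence to a point of $F$ under three further hypotheses:
$$
\text{(i) } 0<\liminf\alpha_n\le\limsup\alpha_n<1,\qquad \text{(ii) }\liminf\beta_n>0,\qquad\text{(iii) }\liminf\lambda_n>0 .
$$

For Mann's iteration alone, it is classical that (i) can be replaced by $\sum\alpha_n(1-\alpha_n)=\infty$; see Groetsch [12] and Reich [17]. For gradient projection alone, (iii) can be replaced by $\sum\lambda_n=\infty$. The natural candidate for the optimal hypothesis in (1.1) is therefore
$$
\sum_{n=0}^\infty\alpha_n(1-\alpha_n)=\infty\quad\text{and}\quad\sum_{n=0}^\infty(1-\alpha_n)\lambda_n=\infty.\tag{D}
$$

To our knowledge, the sufficiency of (D) has not been decided. The theorem of Takahashi and Toyoda [18], which covers $\beta_n=0$, keeps the steps away from zero. So do the later results of Combettes and Yamada [9] on forward-backward splitting and of Cegielski, Reich and Zalas [6] on CQ-type methods. Vanishing steps have been studied for hierarchical problems under additional hypotheses; see, for example, [5,16]. On the negative side, the examples of Hundal [13], Kopecká and Paszkiewicz [14], and Bauschke and Tung [3] show that projection methods may fail to converge in norm. Their orbits still converge weakly. Indeed, any sequence of products drawn from finitely many orthogonal projections converges weakly, by a theorem of Amemiya and Ando [1].

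We show that (D) is the exact hypothesis in finite dimensions, and that in infinite dimensions it does not imply weak convergence even for linear problems. What must be added is described by two conditions. The first compares the two series in (D) on every window of indices:
$$
\exists L>0:\quad\sum_{n\in I}(1-\alpha_n)\lambda_n\le L\Big(1+\sum_{n\in I}\alpha_n(1-\alpha_n)\Big)\quad\text{for all finite intervals } I.\tag{W}
$$
The second concerns the variation of the steps:
$$
\exists K\ge1,\ \exists\{\mu_n\}:\quad K^{-1}\mu_n\le\lambda_n\le K\mu_n\ \ (n\ge0),\qquad\sum_{n=0}^\infty|\mu_{n+1}-\mu_n|<\infty.\tag{V}
$$
Hypothesis (i) implies (W). Hypothesis (iii) implies (V), and so does monotonicity of the steps.

Section 2 contains the tools. In Sect. 3 we settle the finite-dimensional case and prove that (D), together with either (W) or (V), gives weak convergence for arbitrary $\beta_n\in[0,1]$. In Sect. 4 we construct a family of linear problems whose iterates can be steered. In Sect. 5 we use it to prove that both conditions are exact, in the following senses. If (D) holds and (W) fails, weak convergence can be destroyed by *decreasing* some steps while retaining (D). If (V) fails, it can be destroyed by a choice of weights satisfying (D). We do not claim that every individual convergent choice of parameters satisfies (W) or (V). Finally, Sect. 6 shows that (D) is insufficient even when the SFP is a single linear equation.

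## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$. We abbreviate
$$\tau_n=1-\alpha_n,\qquad a_n=\alpha_n\tau_n,\qquad \ell_n=\tau_n\lambda_n .$$
The function $\varphi(x)=d(Ax,Q)$ is convex and 1-Lipschitz, hence weakly lower semicontinuous. The convex function $f=\frac12\varphi^2$ has gradient $\nabla f=A^*(I-P_Q)A$, and $\|\nabla f\|\le\varphi$.

**Definition 2.1** A *weight sequence* is a sequence $\{\alpha_n\}\subset[0,1]$. A *step sequence* is a sequence of positive numbers $\{\lambda_n\}$ with $\sup_n\lambda_n<2$. The pair $(\{\alpha_n\},\{\lambda_n\})$ is *admissible* if the sequence $\{x_n\}$ in (1.1) converges weakly to a point of $F$ for all data $\mathcal H_1,\mathcal H_2,C,Q,A,S$ as in Sect. 1, all $\{\beta_n\}\subset[0,1]$ and all $x_0\in\mathcal H_1$.

The next two statements are standard; see [2].

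**Proposition 2.1** *The projection $P_C$ is nonexpansive. For $x\in\mathcal H_1$, $w\in C$ and $\beta\in[0,1]$,*

(i) $\langle x-P_Cx,w-P_Cx\rangle\le0$;

(ii) $\|P_Cx-w\|^2\le\|x-w\|^2-\|x-P_Cx\|^2$;

(iii) $P_C((1-\beta)x+\beta P_Cx)=P_Cx$.

**Lemma 2.1** (Demiclosedness) *If $T:\mathcal H_1\to\mathcal H_1$ is nonexpansive, $u_n\rightharpoonup u$ and $\|u_n-Tu_n\|\to0$, then $Tu=u$.*

We shall often use the identity
$$\|\alpha u+(1-\alpha)v\|^2=\alpha\|u\|^2+(1-\alpha)\|v\|^2-\alpha(1-\alpha)\|u-v\|^2.\tag{2.1}$$
Also, a Mann step $x^+=\alpha x+(1-\alpha)Tx$ with $\alpha\in[0,1]$ does not increase the residual of a nonexpansive mapping $T$:
$$\|x^+-Tx^+\|\le\|x^+-Tx\|+\|x-x^+\|=\|x-Tx\|.\tag{2.2}$$

For $\mu\ge0$, let $J_\mu y$ be the minimizer of $\frac12\|u-y\|^2+\mu f(u)$ over $u\in C$. Being a proximity operator, $J_\mu$ is firmly nonexpansive [2]. It fixes every point of $\Gamma$.

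**Proposition 2.2** *Let $y\in\mathcal H_1$, $\mu,\nu\ge0$, $u=J_\mu y$ and $p\in F$. Then*

(i) $2\langle y-u,w-u\rangle\le\mu(\varphi(w)^2-\varphi(u)^2)$ *for all* $w\in C$;

(ii) $\|J_\mu y-J_\nu y\|\le|\mu-\nu|\,\|y-p\|$;

(iii) $\mathrm{Fix}(SJ_\mu)\subset\mathrm{Fix}(S)$.

*Proof* The point $u\in C$ is characterized by $\langle y-u-\mu\nabla f(u),w-u\rangle\le0$ for all $w\in C$. Convexity of $f$ gives (i). The characterization also gives $u=J_\nu(y+(\nu-\mu)\nabla f(u))$. Since $\|\nabla f(u)\|\le\|u-p\|\le\|y-p\|$, (ii) follows. If $w=SJ_\mu w$, then
$$\|w-p\|^2\le\|J_\mu w-p\|^2\le\|w-p\|^2-\|w-J_\mu w\|^2.$$
Thus $J_\mu w=w$ and $Sw=w$. □

The next lemma is a weighted form of Weyl's second moment argument [19].

**Lemma 2.2** *Let $G$ be a finite-dimensional torus, written multiplicatively, with its Haar probability measure. Let $O\subset G$ be nonempty and open, and let $m_0,\varepsilon>0$. There is $M>0$ such that, for every finite family of numbers $w_j\in[0,2]$ indexed by distinct integers and satisfying $\sum_jw_j\ge M$, the set*
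$$\Big\{g\in G:\sum_{j:\,g^j\in O}w_j<m_0\Big\}$$
*has measure at most $\varepsilon$.*

*Proof* By uniform approximation, there is a real trigonometric polynomial $\psi\le\mathbf 1_O$ with mean $\psi_0>0$. Let $B$ be the sum of the moduli of its other Fourier coefficients. Put $W=\sum_jw_j$ and $Y(g)=\sum_jw_j\psi(g^j)$. The powers of a nontrivial character of a torus are orthonormal, so
$$\|Y-\psi_0W\|_{L^2(G)}\le B\Big(\sum_jw_j^2\Big)^{1/2}\le B\sqrt{2W}.$$
By Chebyshev's inequality, $\sum_{g^j\in O}w_j\ge Y(g)\ge\psi_0W/2$ outside a set of measure at most $8B^2/(\psi_0^2W)$. Any sufficiently large $M$ therefore works. □

**Lemma 2.3** (Edelstein [11]) *Let $\mathcal K$ be a nonempty closed bounded subset of a Hilbert space. The points $q$ for which $u\mapsto\|u-q\|$ attains its maximum on $\mathcal K$ form a dense set.*

## 3 Weak convergence under divergence conditions

We begin with estimates that hold for all weight and step sequences. Put $b=\sup_n\lambda_n<2$, $c=1-\sqrt{b/2}$ and
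$$d_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\lambda_n\varphi(y_n)^2,\qquad\rho_n=\|x_n-SP_Cx_n\|.$$
Since $\varphi$ is 1-Lipschitz and $\lambda_n<2$,
$$\|x_n-z_n\|^2\le2d_n,\qquad\lambda_n\varphi(x_n)^2\le4d_n,\qquad\lambda_n\varphi(z_n)^2\le4d_n.\tag{3.1}$$

**Proposition 3.1** *The sequences generated by (1.1) satisfy*
$$\|z_n-w\|^2\le\|x_n-w\|^2-cd_n+\tfrac2c\lambda_n\varphi(w)^2\qquad(w\in C),\tag{3.2}$$
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2+\tfrac2c\ell_n\varphi(w)^2\qquad(w\in\mathrm{Fix}(S)),\tag{3.3}$$
$$\rho_{n+1}\le\rho_n+6\sqrt{\ell_n}\sqrt{\tau_nd_n},\tag{3.4}$$
$$\sum_n\tau_nd_n<\infty,\qquad\sum_n\ell_n\varphi(x_n)^2<\infty,\qquad\sum_na_n\rho_n^2<\infty.\tag{3.5}$$
*In particular, $\{\|x_n-p\|\}$ is nonincreasing for every $p\in F$.*

*Proof* Let $x\in\mathcal H_1$, $w\in C$, $0<\lambda\le b$ and $v=V_\lambda x$. Proposition 2.1(i), applied to $Q$, gives
$$\langle\nabla f(x),x-w\rangle=\langle Ax-P_QAx,Ax-Aw\rangle\ge\varphi(x)^2-\varphi(x)\varphi(w).$$
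By Proposition 2.1(ii),
$$
\begin{aligned}
\|v-w\|^2&\le\|x-w\|^2-\|x-v\|^2-2\lambda\langle\nabla f(x),x-w\rangle+2\lambda\langle\nabla f(x),x-v\rangle\\
&\le\|x-w\|^2-\|x-v\|^2-2\lambda\varphi(x)^2+2\lambda\varphi(x)\varphi(w)+2\lambda\varphi(x)\|x-v\|.
\end{aligned}
$$
We have $2\lambda\varphi(x)\|x-v\|\le(1-c)(2\lambda\varphi(x)^2+\|x-v\|^2)$ and $2\varphi(x)\varphi(w)\le c\varphi(x)^2+\varphi(w)^2/c$. Hence
$$\|v-w\|^2\le\|x-w\|^2-c\big(\|x-v\|^2+\lambda\varphi(x)^2\big)+\tfrac1c\lambda\varphi(w)^2.\tag{3.6}$$
Taking $x=x_n$, and using convexity and $\beta_n^2\le\beta_n$, we get
$$\|y_n-w\|^2\le\|x_n-w\|^2-c\|x_n-y_n\|^2+\tfrac1c\lambda_n\varphi(w)^2.$$
Adding (3.6) with $x=y_n$ proves (3.2).

For $w\in\mathrm{Fix}(S)$, (2.1) and (3.2) yield
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-c\tau_nd_n-a_n\|x_n-Sz_n\|^2+\tfrac2c\ell_n\varphi(w)^2.$$
This contains (3.3). With $w\in F$, it shows that $\sum\tau_nd_n$ and $\sum a_n\|x_n-Sz_n\|^2$ are finite. The second series in (3.5) is then finite by (3.1).

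Finally, Proposition 2.1(iii) and (3.1) give
$$
\begin{aligned}
\|z_n-P_Cx_n\|&\le\|z_n-P_Cy_n\|+\|y_n-(1-\beta_n)x_n-\beta_nP_Cx_n\|\\
&\le\lambda_n\varphi(y_n)+\lambda_n\varphi(x_n)\le3\sqrt{\lambda_nd_n}.
\end{aligned}
$$
Thus $\rho_n\le\|x_n-Sz_n\|+3\sqrt{2d_n}$, and the third series in (3.5) is finite. Moreover, $x_{n+1}$ lies within $3\tau_n\sqrt{\lambda_nd_n}$ of $\alpha_nx_n+\tau_nSP_Cx_n$. Since $I-SP_C$ is 2-Lipschitz, (3.4) follows from (2.2). □

**Theorem 3.1** *Let $\{\alpha_n\}$ be a weight sequence, $\{\lambda_n\}$ a step sequence and $\{\beta_n\}\subset[0,1]$. Then (D) holds if and only if $\{x_n\}$ converges to a point of $F$ for every problem with $\dim\mathcal H_1<\infty$ and $F\ne\emptyset$, and every $x_0$. In particular, every admissible pair satisfies (D).*

*Proof* For necessity, we use two problems with $\mathcal H_1=\mathcal H_2=C=\mathbb R^2$, $F=\{0\}$ and $x_0=(0,1)$.

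First let $A=I$, $Q=\mathbb R^2$, and let $S$ be the rotation through $\pi/2$. Then $\|x_{n+1}\|^2=(1-2a_n)\|x_n\|^2$ with $a_n\le1/4$, so $x_n\to0$ forces $\sum a_n=\infty$. Next let $A=\mathrm{diag}(1,1/3)$, $Q=\{0\}$ and $S=I$. Step $n$ multiplies the second coordinate by a number at least $1-2\ell_n/9\ge5/9$, so $x_n\to0$ forces $\sum\ell_n=\infty$.

Conversely, assume (D) and $\dim\mathcal H_1<\infty$. By (3.5), $\liminf\rho_n=0$, so $\{x_n\}$ has a cluster point $w\in\mathrm{Fix}(SP_C)=\mathrm{Fix}(S)$. Suppose that $\varepsilon:=\varphi(w)/2>0$. Then $\varphi\ge\varepsilon$ on the closed ball of radius $\varepsilon$ about $w$. Choose $m$ with
$$\|x_m-w\|^2+\tfrac8c\sum_{n\ge m}\ell_n\varphi(x_n)^2\le\varepsilon^2.$$
Whenever $x_n$ is in the ball, $\varphi(w)^2\le4\varphi(x_n)^2$. By (3.3) and induction, $x_n$ stays in the ball for all $n\ge m$. Now (3.5) gives $\sum\ell_n<\infty$, a contradiction. Hence $w\in F$, and monotonicity of $\|x_n-w\|$ gives $x_n\to w$. □

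In infinite dimensions, one cluster point in $\mathrm{Fix}(S)$ is not enough. Each of (W) and (V) forces all weak cluster points into $\mathrm{Fix}(S)$. Step 2 below uses the almost-orbit idea of Miyadera and Kobayasi [15]. Step 3 is in the spirit of the arguments for unrestricted products of two mappings; compare [10].

**Theorem 3.2** *Let a weight sequence $\{\alpha_n\}$ and a step sequence $\{\lambda_n\}$ satisfy (D). If (W) or (V) holds, then the pair is admissible.*

*Proof* Fix $p\in F$ and put $R=\|x_0-p\|$.

STEP 1. If (W) holds, then $\omega_w(x_n)\subset\mathrm{Fix}(S)$.

For large $n$, let $m=m(n)$ be the largest index with $\sum_{i=m}^{n-1}a_i\ge1$. This sum is at most 2, and $m(n)\to\infty$ by (D). By (W), $\sum_{i=m}^{n-1}\ell_i\le3L$. Some $j\in[m,n)$ satisfies $\rho_j^2\le\sum_{i\ge m}a_i\rho_i^2$. Summing (3.4) from $j$ to $n-1$ and applying the Cauchy–Schwarz inequality, we obtain
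$$\rho_n\le\Big(\sum_{i\ge m}a_i\rho_i^2\Big)^{1/2}+6\Big(3L\sum_{i\ge m}\tau_id_i\Big)^{1/2}\longrightarrow0.$$
The claim follows from Lemma 2.1 applied to $SP_C$.

STEP 2. If (V) holds, then $\omega_w(x_n)\subset\mathrm{Fix}(S)$.

Multiplying $\{\mu_n\}$ by a constant, we may assume that $2\lambda_n/c\le\mu_n\le K_1\lambda_n$ for some $K_1$. Let $y\in\mathcal H_1$ and $u=J_{\mu_n}y$. By (3.1) and (3.2),
$$2\langle z_n-x_n,z_n-u\rangle=\|x_n-z_n\|^2+\|z_n-u\|^2-\|x_n-u\|^2\le2d_n+\mu_n\varphi(u)^2.$$
By Proposition 2.2(i) and (3.1),
$$2\langle y-u,z_n-u\rangle\le4K_1d_n-\mu_n\varphi(u)^2.$$
The sum of the two left-hand sides is $2\langle(z_n-u)-(x_n-y),z_n-u\rangle$, which is at least $\|z_n-u\|^2-\|x_n-y\|^2$. With $T_n=SJ_{\mu_n}$ and $K_2=2+4K_1$, it follows that
$$\|Sz_n-T_ny\|^2\le\|x_n-y\|^2+K_2d_n\qquad(y\in\mathcal H_1).\tag{3.7}$$

Fix $N$, and define $x'_N=x_N$ and $x'_{n+1}=\alpha_nx'_n+\tau_nT_nx'_n$ for $n\ge N$. Convexity and (3.7) give
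$$\sup_{n\ge N}\|x_n-x'_n\|^2\le K_2\sum_{i\ge N}\tau_id_i.\tag{3.8}$$
Put $\rho'_n=\|x'_n-T_nx'_n\|$. Each $T_n$ is nonexpansive and fixes $p$, so (2.1) gives $\|x'_n-p\|\le R$ and $\sum a_n(\rho'_n)^2\le R^2$. By (2.2) and Proposition 2.2(ii),
$$\rho'_{n+1}\le\rho'_n+R|\mu_{n+1}-\mu_n|.$$
Thus $\rho'_n$ converges, and its limit is zero because $\sum a_n=\infty$.

Now $\|x_n-T_nx_n\|\le2\|x_n-x'_n\|+\rho'_n$. Letting first $n$ and then $N$ tend to infinity, we deduce from (3.8) that $\|x_n-T_nx_n\|\to0$. Let $\mu=\lim\mu_n\ge0$. By Proposition 2.2(ii), $\|x_n-SJ_\mu x_n\|\to0$. Lemma 2.1 and Proposition 2.2(iii) prove the claim.

STEP 3. The sequence $\{x_n\}$ converges weakly to a point of $F$.

At most one weak cluster point lies in $F$. Indeed, for $z,z'\in F$, the sequence $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, hence so does $\langle x_n,z-z'\rangle$. If both points are weak cluster points, this forces $z=z'$.

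By (D) and (3.5), $\liminf\varphi(x_n)=0$. If $\varphi(x_n)\to0$ along a subsequence, then all weak cluster points of that subsequence lie in $F$, by Step 1 or 2 and weak lower semicontinuity. Consequently, all such subsequences converge weakly to the same point $z\in F$.

Suppose that $x_{m_k}\rightharpoonup w\ne z$. Then $w\in\mathrm{Fix}(S)$. Put $s_n=\langle x_n-z,w-z\rangle$. By the preceding paragraph, there are $\varepsilon>0$ and $N$ such that
$$n\ge N,\quad\varphi(x_n)<\varepsilon\quad\Longrightarrow\quad s_n\le\tfrac12\|w-z\|^2.\tag{3.9}$$
Let $n_k$ be the first index $n\ge m_k$ with $\varphi(x_n)<\varepsilon$. Then
$$\sum_{n=m_k}^{n_k-1}\ell_n\le\varepsilon^{-2}\sum_{n\ge m_k}\ell_n\varphi(x_n)^2\longrightarrow0,$$
so (3.3) gives $\|x_{n_k}-w\|^2\le\|x_{m_k}-w\|^2+o(1)$. Since
$$\|x_n-w\|^2=\|x_n-z\|^2-2s_n+\|w-z\|^2$$
and $\|x_n-z\|$ converges, we obtain $\liminf s_{n_k}\ge\lim s_{m_k}=\|w-z\|^2$. This contradicts (3.9). Hence $x_n\rightharpoonup z$. □

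**Corollary 3.1** *Let $\{\alpha_n\}$ be a weight sequence and $\{\lambda_n\}$ a step sequence.*

(a) *Under hypothesis (i) of Sect. 1, the pair is admissible if and only if $\sum\lambda_n=\infty$.*

(b) *Under hypothesis (iii), it is admissible if and only if $\sum\alpha_n(1-\alpha_n)=\infty$.*

(c) *If $\{\lambda_n\}$ is monotone, it is admissible if and only if (D) holds.*

*Proof* In each case the stated condition is equivalent to (D). Condition (W) holds in (a), and (V) holds in (b) and (c). Apply Theorems 3.1 and 3.2. □

**Remark 3.1** The formula $z=\lim P_Fx_n$ in [7, Theorem 3.2] uses only weak convergence and the monotonicity of $\|x_n-p\|$ for $p\in F$, so it remains valid in Theorem 3.2. If $\limsup\alpha_n<1$, then $d_n\to0$ by (3.5), and $y_n\rightharpoonup z$ as well.

## 4 A family of linear problems

We construct problems in which $S$ fixes an orthonormal sequence $\{h_k\}$ whose terms lie closer and closer to $Q$. At these points, averaging with $S$ costs nothing. During a long stretch with little averaging, the iterate can be moved from $h_k$ to a fixed finite-dimensional subspace and then to $h_{k+1}$, with almost no loss of norm. The underlying device is familiar from [13,14]: $N$ projections, each moving a vector by $O(1/N)$, reduce its squared norm by only $O(1/N)$.

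Put $\delta_k=2^{-k}/100$ for $k\ge1$, so that $\sum\delta_k=1/100$. Let $E_k$ be a copy of $\mathbb C^3$, regarded as a real Hilbert space, with complex coordinate vectors $e_{k,1},e_{k,2},e_{k,3}$. Let
$$\mathcal H=\bigoplus_{k\ge1}(E_k\oplus\mathbb Rh_k),\qquad x=\sum_{k\ge1}(p_ke_{k,1}+q_ke_{k,2}+r_ke_{k,3}+t_kh_k),$$
where $\|h_k\|=1$, $p_k,q_k,r_k\in\mathbb C$ and $t_k\in\mathbb R$. Define the closed subspace
$$Q=\{x\in\mathcal H:\ \mathrm{Re}\,q_k=\mathrm{Re}\,p_{k+1}\ \text{ and }\ \mathrm{Re}\,r_k=\delta_kt_k\ \text{ for all }k\ge1\},$$
and write $P=P_Q$. The equations involve disjoint pairs of real coordinates, so $P$ acts on each pair separately and leaves all other coordinates unchanged. Note that $\|h_k-Ph_k\|\le\delta_k$.

The unitary circulant $3\times3$ matrices form a three-dimensional torus. It contains the unimodular scalars and the cyclic permutations of the coordinates. Let $G$ be the product of two copies of this torus. For $g=(g',g'')\in G$, let $R_g$ act as $g'$ on $E_k$ for odd $k$, act as $g''$ on $E_k$ for even $k$, and fix every $h_k$. Then $g\mapsto R_g$ is a norm-continuous orthogonal representation. It commutes with the orthogonal projection $\Pi$ onto $E_1$. Put $P_g=R_g^{-1}PR_g$.

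By *problem $(\mathrm P_g)$* we mean the data
$$\mathcal H_1=\mathcal H_2=C=\mathcal H,\qquad A=I,\qquad Q\text{ as above},\qquad S=R_g .$$
Here $0\in F$, and (1.1) becomes $x_{n+1}=\Phi_nx_n$, where
$$\Phi_n=\alpha_nI+\tau_nR_gD(\lambda_n,\beta_n),\qquad D(\lambda,\beta)=P+\kappa(I-P),\quad\kappa=(1-\lambda)(1-\beta\lambda).$$
For $0<\lambda\le b<2$, $\beta\in[0,1]$ and $\gamma=1-b/2$, we have
$$|1-\kappa|\le2\lambda,\qquad|\kappa|\le|1-\lambda|\le1-\gamma\lambda.\tag{4.1}$$
In particular, $\|\Phi_n\|\le1$ and $\|D(\lambda,\beta)-I\|\le2\lambda$.

**Proposition 4.1** *For every $k\ge1$, there are $g_1,\dots,g_s\in G$ and $1\le s'\le s$ such that*
$$\|\Pi P_{g_{s'}}\cdots P_{g_1}h_k\|\ge1-6\delta_k,\qquad\|P_{g_s}\cdots P_{g_1}h_k-h_{k+1}\|\le6\delta_k.$$

*Proof* Let $\mathcal S$ be the semigroup generated by $P$ and all the $R_g$. Write $x\leadsto y$ if $y$ lies in the closure of $\mathcal Sx$. Since all members of $\mathcal S$ are nonexpansive, this relation is transitive and closed in $\mathcal H\times\mathcal H$. Cyclic permutations give $e_{k,i}\leadsto e_{k,j}$ for all $i,j$.

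STEP 1. $e_{k,2}\leadsto e_{k+1,1}$ and $e_{k+1,1}\leadsto e_{k,2}$.

Consider vectors $qe_{k,2}+pe_{k+1,1}$. Using scalar elements of $G$, we can rotate $q$ and $p$ independently. Fix $0<\sigma<1/4$, start with $|q|^2=1-4\sigma^2$ and $|p|^2=4\sigma^2$, and put $\eta=(1-8\sigma^2)/(2\sigma N)$. Repeat the following operation $N$ times: rotate so that
$$\mathrm{Re}\,q=\sigma+\eta,\qquad\mathrm{Re}\,p=\sigma-\eta,$$
and apply $P$.

The projection replaces both real parts by $\sigma$. Thus $|q|^2$ decreases by $2\sigma\eta+\eta^2$ and $|p|^2$ increases by $2\sigma\eta-\eta^2$. Both remain at least $4\sigma^2-N\eta^2$, which exceeds $(\sigma+\eta)^2$ for large $N$. Hence all the required rotations exist. At the end,
$$|q|^2=4\sigma^2-N\eta^2,\qquad|p|^2=1-4\sigma^2-N\eta^2.$$
Rotate both coordinates to the positive real axis, let $N\to\infty$, and then let $\sigma\to0$. This proves the first relation. The second follows by symmetry.

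STEP 2. Put $h'_k=2\delta_ke_{k,3}+(1-4\delta_k^2)^{1/2}h_k$. Then $h'_k\leadsto e_{k,3}$ and $e_{k,3}\leadsto h'_k$.

Write $\delta=\delta_k$ and consider vectors $re_{k,3}+th_k$. Let $t^0$ and $t^1$ be the numbers $0$ and $(1-4\delta^2)^{1/2}$, in either order. Start from a unit vector with $t=t^0$, and put $\eta=(t^1-t^0)/(N\delta)$. Repeat the following operation $N$ times: with $t'=t+\delta\eta$, rotate $r$ so that $\mathrm{Re}\,r=\delta t'+\eta$, and apply $P$.

The decomposition
$$(\mathrm{Re}\,r,t)=(\delta t',t')+\eta(1,-\delta)$$
is orthogonal. So the projection changes $t$ to $t'$ and reduces the squared norm by $(1+\delta^2)\eta^2$. Throughout the process,
$$|r|^2\ge4\delta^2-N(1+\delta^2)\eta^2,$$
which exceeds $(\delta+|\eta|)^2$ for large $N$. The rotations therefore exist. We end with $t=t^1$ and squared norm $1-O(1/N)$. A last rotation and the limit $N\to\infty$ prove the claim.

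STEP 3. Conclusion.

By the preceding steps, $h'_k\leadsto e_{1,1}\leadsto h'_{k+1}$. Choose $W_1,W_2\in\mathcal S$ that realize these two relations with errors at most $\delta_k/2$. Since $\|h'_j-h_j\|\le3\delta_j$ for all $j$,
$$\|W_1h_k-e_{1,1}\|\le4\delta_k,\qquad\|W_2W_1h_k-h_{k+1}\|\le6\delta_k.$$
Using $PR_g=R_gP_g$, move all rotations to the left. This gives
$$W_1=R_gP_{g_{s'}}\cdots P_{g_1},\qquad W_2W_1=R_{\tilde g}P_{g_s}\cdots P_{g_1}.$$
Here $s'\ge1$, because the rotations fix $h_k$. The rotations also commute with $\Pi$ and fix $h_{k+1}$, so the assertion follows. □

We next realize these products by switching prescribed steps on or off.

**Proposition 4.2** *Fix $0<b<2$. For each $k\ge1$ there is $M_k>0$ with the following property. Let $w_0,\dots,w_{m-1}\in(0,b]$ satisfy $\sum_jw_j\ge M_k$. For every $g\in G$ outside a set of measure at most $\delta_k$, there is $J\subset\{0,\dots,m-1\}$ with $\sum_{j\in J}w_j\ge1$ such that, for all $\beta^{(j)}\in[0,1]$, the vectors*
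$$\xi_0=h_k,\qquad\xi_{j+1}=\begin{cases}R_gD(w_j,\beta^{(j)})\xi_j,&j\in J,\\R_g\xi_j,&j\notin J,\end{cases}$$
*satisfy*
$$\|\xi_m-h_{k+1}\|\le7\delta_k,\qquad\max_{j<m}\|\Pi\xi_j\|\ge1-7\delta_k.\tag{4.2}$$

*Proof* Take $g_1,\dots,g_s$ from Proposition 4.1. Choose $m_0\ge1$ with $e^{-\gamma m_0}\le\delta_k/(2s)$, and put
$$O_i=\Big\{g\in G:\|P_g-P_{g_i}\|<\frac{\delta_k}{4s(m_0+2)}\Big\}.$$
Let $M$ satisfy Lemma 2.2 for each $O_i$, with $\varepsilon=\delta_k/s$. Set $M_k=s(M+2)$.

Split $\{0,\dots,m-1\}$ into $s$ consecutive blocks, each of total weight at least $M$. For $g$ outside a set of measure at most $\delta_k$, every block $i$ contains a set $J_i$ such that
$$g^j\in O_i\quad(j\in J_i),\qquad m_0\le\sum_{j\in J_i}w_j\le m_0+2.$$
Put $J=\bigcup_iJ_i$ and $\zeta_j=R_g^{-j}\xi_j$. Then $\zeta_{j+1}=\zeta_j$ for $j\notin J$, while
$$\zeta_{j+1}=\big(I-(1-\kappa_j)(I-P_{g^j})\big)\zeta_j\qquad(j\in J),$$
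where $\kappa_j=(1-w_j)(1-\beta^{(j)}w_j)$.

In the product belonging to block $i$, replace each $P_{g^j}$ by $P_{g_i}$. All factors have norm at most one, so by (4.1) the product changes by at most $\delta_k/(2s)$ in norm. The new product is
$$P_{g_i}+\Big(\prod_{j\in J_i}\kappa_j\Big)(I-P_{g_i}),$$
which lies within $e^{-\gamma m_0}$ of $P_{g_i}$. Thus block $i$ acts as $P_{g_i}$ up to an error of $\delta_k/s$.

After block $i$, the vector $\zeta_j$ is therefore within $\delta_k$ of $P_{g_i}\cdots P_{g_1}h_k$. Proposition 4.1 gives the first inequality in (4.2) and an index $j\le m$ with $\|\Pi\xi_j\|\ge1-7\delta_k$. Since $\|\Pi\xi_m\|\le7\delta_k$, we have $j<m$. □

## 5 Exactness of the two conditions

We first prescribe the weights and an upper bound for the steps.

**Theorem 5.1** *Let a weight sequence $\{\alpha_n\}$ and a step sequence $\{\Lambda_n\}$ satisfy (D). The following are equivalent.*

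(a) *The pair $(\{\alpha_n\},\{\lambda_n\})$ is admissible whenever $0<\lambda_n\le\Lambda_n$ and $\sum(1-\alpha_n)\lambda_n=\infty$.*

(b) *The pair $(\{\alpha_n\},\{\Lambda_n\})$ satisfies (W).*

*If (b) fails, there are steps as in (a) and $g\in G$ such that the iterates for the linear problem $(\mathrm P_g)$, started at $h_1$, do not converge weakly for any choice of $\{\beta_n\}\subset[0,1]$.*

*Proof* Condition (W) passes to smaller steps, so (b) implies (a) by Theorem 3.2. Assume that (b) fails, and put $b=\sup\Lambda_n$.

STEP 1. For all $M,\varepsilon>0$ and $N\in\mathbb N$, there is a finite interval $I\subset[N,\infty)$ with $\sum_I\tau_n\Lambda_n\ge M$ and $\sum_Ia_n\le\varepsilon$.

Suppose that this fails for some $M,\varepsilon,N$. Given any finite interval $I$, split $I\cap[N,\infty)$ into consecutive pieces on which $\sum\tau_n\Lambda_n\in[M,M+2)$, followed by a remainder with sum less than $M$. Each full piece has $\sum a_n>\varepsilon$. Hence
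$$\sum_I\tau_n\Lambda_n\le2N+M+\frac{M+2}{\varepsilon}\sum_Ia_n,$$
which gives (b), a contradiction.

STEP 2. Choice of $g$ and of the steps.

Choose successive disjoint intervals $I_1,I_2,\dots$ with
$$\sum_{I_k}\tau_n\Lambda_n\ge M_k+1,\qquad\sum_{I_k}a_n\le\delta_k.$$
Then
$$\sum_{I_k}\min\{\alpha_n,\tau_n\}\le2\delta_k.\tag{5.1}$$
Call $n\in I_k$ an *active index of stage $k$* if $\alpha_n<1/2$. The other indices of $I_k$ contribute at most $4\delta_k<1$ to $\sum\tau_n\Lambda_n$. Thus, if $n_0<\dots<n_{m-1}$ are the active indices of stage $k$, Proposition 4.2 applies to $w_j=\Lambda_{n_j}$.

The exceptional sets of all stages have total measure at most $1/100$. Fix $g$ outside their union, and take the corresponding set $J$ at each stage. Put $\lambda_{n_j}=\Lambda_{n_j}$ for $j\in J$. At every remaining index $n\ge0$, put $\lambda_n=\min\{\Lambda_n,\delta_{n+1}\}$. Each stage contributes at least $1/2$ to $\sum\tau_n\lambda_n$, so this series diverges.

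STEP 3. The iterates do not converge weakly.

Let $\{\beta_n\}$ be arbitrary. At stage $k$, let $\xi_j$ be the vectors of Proposition 4.2 with $\beta^{(j)}=\beta_{n_j}$. Define a comparison sequence $\{\hat x_n\}$ in the unit ball as follows. It equals $h_k$ from just after the last active index of stage $k-1$ (from $n=0$ if $k=1$) through $n_0$. It equals $\xi_j$ for $n_{j-1}<n\le n_j$, where $1\le j<m$.

The defect $\|\Phi_n\hat x_n-\hat x_{n+1}\|$ is at most

- $2\alpha_n+2\delta_{n+1}$ at an active index, with an additional $7\delta_k$ at the last active index of stage $k$;
- $2\tau_n$ at any other index of an interval $I_k$;
- $2\delta_{n+1}$ outside these intervals, where $\hat x_n$ is fixed by $R_g$.

By (5.1), the sum of all defects is at most $(4+2+7)\sum\delta_k=0.13$. Since $x_0=\hat x_0$ and $\|\Phi_n\|\le1$, we have $\|x_n-\hat x_n\|\le0.13$ for all $n$. Using $\Pi h_k=0$ and (4.2), we conclude that
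$$\liminf_{n\to\infty}\|\Pi x_n\|\le0.13,\qquad\limsup_{n\to\infty}\|\Pi x_n\|\ge0.87.\tag{5.2}$$
As $\Pi$ has finite rank, $\{x_n\}$ is not weakly convergent. □

**Corollary 5.1** *Let $\alpha_n=(n+2)^{-s}$ with $0<s\le1$, and let $0\le t\le1$. All steps satisfying $0<\lambda_n\le(n+2)^{-t}$ and $\sum\lambda_n=\infty$ give admissible pairs if and only if $s\le t$. The particular choice $\lambda_n=(n+2)^{-t}$ gives an admissible pair for all such $s$ and $t$.*

*Proof* Put $\Lambda_n=(n+2)^{-t}$; then (D) holds. If $s\le t$, then $\Lambda_n\le\alpha_n$, so (W) holds. If $s>t$, then $\tau_n\Lambda_n/a_n\to\infty$ and $\sum a_n=\infty$, so (W) fails on the intervals $[0,N]$. Apply Theorem 5.1 and Corollary 3.1(c). □

For example, with $\alpha_n=1/(n+2)$, the constant step $\lambda_n=1$ always gives weak convergence. Some smaller steps with infinite sum do not.

We now prescribe the steps and leave the weights free.

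**Theorem 5.2** *For a step sequence $\{\lambda_n\}$, the following are equivalent.*

(a) *The pair $(\{\alpha_n\},\{\lambda_n\})$ is admissible for every weight sequence for which (D) holds.*

(b) *The sequence $\{\lambda_n\}$ satisfies (V).*

*If (b) fails, there are weights satisfying (D) and $g\in G$ such that the iterates for $(\mathrm P_g)$, started at $h_1$, do not converge weakly for any choice of $\{\beta_n\}\subset[0,1]$.*

*Proof* Theorem 3.2 shows that (b) implies (a). Assume that (b) fails, and put $b=\sup\lambda_n$.

STEP 1. For all $M,\varepsilon>0$ and $N\in\mathbb N$, there are indices $N\le u_0<v_0<u_1<\dots<u_{m-1}<v_{m-1}$ with
$$\sum_j\lambda_{v_j}\ge M,\qquad\sum_j\lambda_{u_j}\le\varepsilon.$$

Take $K>\max\{1,(M+2)/\varepsilon\}$. Define $\mu_0=\lambda_0$ and
$$\mu_n=\begin{cases}\mu_{n-1},&K^{-1}\mu_{n-1}\le\lambda_n\le K\mu_{n-1},\\\lambda_n,&\text{otherwise}.\end{cases}$$
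Then $K^{-1}\mu_n\le\lambda_n\le K\mu_n$, so $\{\mu_n\}$ has infinite variation. Since it is positive, its upward jumps have infinite sum.

Let $\nu_0=0$, and let $\nu_1<\nu_2<\cdots$ be the jump times. An upward jump at $\nu_{i+1}$ has size at most $\lambda_{\nu_{i+1}}$ and satisfies $\lambda_{\nu_{i+1}}>K\lambda_{\nu_i}$. Restricting $i$ to a suitable parity, we obtain successive disjoint pairs $u<v$ with $\lambda_v>K\lambda_u$ and $\sum\lambda_v=\infty$. Take such pairs beyond $N$ until $\sum\lambda_v$ first reaches $M$. For these pairs, $\sum\lambda_u\le(M+2)/K\le\varepsilon$.

STEP 2. Choice of $g$ and of the weights.

Construct successive disjoint stages. Stage $k$ consists of pairs $(u_j,v_j)$ from Step 1 with $M=M_k$ and $\varepsilon=\delta_k$, followed by one further index $n_k^*$. Apply Proposition 4.2 to $w_j=\lambda_{v_j}$, fix $g$ outside all the exceptional sets, and take the corresponding set $J$ at each stage.

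Let the active index $n_j$ be $v_j$ if $j\in J$, and $u_j$ otherwise. Put $\alpha_n=0$ at the active indices, $\alpha_n=1/2$ at the indices $n_k^*$, and $\alpha_n=1$ elsewhere. Each stage contributes $1/4$ to $\sum a_n$ and at least $1$ to $\sum\ell_n$. Thus (D) holds.

STEP 3. The iterates do not converge weakly.

Define $\{\hat x_n\}$ from the active indices as in the proof of Theorem 5.1. At stage $k$, the active indices with $j\notin J$ contribute defects of total size at most $2\delta_k$. Replacing $\xi_m$ by $h_{k+1}$ contributes at most $7\delta_k$. The index $n_k^*$ contributes
$$\tfrac12\|(D(\lambda_{n_k^*},\beta_{n_k^*})-I)h_{k+1}\|\le\|h_{k+1}-Ph_{k+1}\|\le\delta_k.$$
All other defects vanish. Hence $\|x_n-\hat x_n\|\le0.1$ for all $n$, and (5.2) holds again. □

**Remark 5.1** The extreme weights $0$ and $1$ are not essential in Theorem 5.2. Changing the weights by amounts of total absolute size $\varepsilon$ preserves (D) and moves every iterate by at most $2\varepsilon$. The weights can therefore be taken in $(0,1)$.

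**Remark 5.2** The counterexamples of Theorem 5.1 also apply to the Mann type relaxed CQ algorithm of [7, Sect. 5]. Replacing $\Lambda_n$ by $\min\{\Lambda_n,1\}$ preserves (D) and the failure of (W), so we may assume that $\lambda_n\le1$. Describe $C=\mathcal H$ by the constant function $-1$, and $Q$ by the function $y\mapsto\|y-Py\|$. The projection onto the subgradient half-space constructed at $x_n$ agrees with $P$ on the segment from $x_n$ to $Px_n$. This segment contains $y_n$, so the relaxed algorithm generates the same iterates as (1.1).

## 6 A counterexample with one linear equation

Theorem 3.1 assumes that $\mathcal H_1$ is finite-dimensional. We show that no assumption on the dimension of $\mathcal H_2$ can take its place.

Let $\mathcal H_1=C$ be the complex space $\ell^2$, regarded as a real Hilbert space, with coordinate vectors $e_k$. Fix a unit vector $v$ whose coordinates $v_k$ are all positive. Choose $\theta_k\to0$ such that $2\pi,\theta_1,\theta_2,\dots$ are rationally independent. Put
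$$\mathcal H_2=\mathbb R,\qquad Q=\{0\},\qquad Au=\langle u,v\rangle,\qquad Su=(e^{i\theta_k}u_k)_{k\ge1}.\tag{6.1}$$
Then $S$ is orthogonal, $\|A\|=1$ and $F=\{0\}$.

**Theorem 6.1** *For problem (6.1), every $x_0\ne0$ and every $\{\beta_n\}\subset[0,1]$, there are weights $\alpha_n\to0$ and steps $\lambda_n\in(0,1]$ satisfying (D) such that the set of norm cluster points of $\{x_n\}$ is a whole sphere $\{x:\|x\|=\rho\}$ with $\rho\ge\|x_0\|/2$.*

*Proof* Let $P$ now denote the orthogonal projection onto $v^\perp$. We temporarily allow zero steps. With $\alpha_n=0$, algorithm (1.1) applies $S$ if $\lambda_n=0$ and applies $SP$ if $\lambda_n=1$.

STEP 1. Finite products of $S$ and $SP$ carry any unit vector $x$ arbitrarily close to any unit vector $y$.

Let $\mathcal K$ be the closure of the orbit of $x$ under these products, including the empty product. By Kronecker's theorem, every diagonal unitary operator is a strong limit of nonnegative powers of $S$. Hence $\mathcal K$ is invariant under all diagonal unitaries, and also under $P=S^{-1}(SP)$. It is consequently invariant under
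$$u\mapsto u-\langle u,w\rangle w\qquad\text{whenever }|w_k|=v_k\text{ for all }k.\tag{6.2}$$

Let $0<\varepsilon<1$. By Lemma 2.3, there is $q$ with $0<\|q\|<\varepsilon$ and $\big\|q/\|q\|-y\big\|<\varepsilon$ such that $\|\cdot+\,q\|$ attains its maximum on $\mathcal K$, say at $u$. Since $\pm x\in\mathcal K$, we have $\|u+q\|\ge1$. Therefore $1-\varepsilon\le\|u\|\le1$.

Maximality under diagonal unitaries implies that $u_k\overline{q_k}\ge0$ for all $k$. After a diagonal unitary change of coordinates, which preserves the family (6.2), we may assume that $u$ and $q$ have nonnegative real coordinates. Maximality under (6.2) gives
$$\langle u,w\rangle\langle u+2q,w\rangle\ge0.\tag{6.3}$$
This expression depends only on the real parts of the $w_k$, which range independently over $[-v_k,v_k]$. By scaling and density, (6.3) holds for every real $w\in\ell^2$.

It follows that $u$ and $u+2q$ are linearly dependent, since otherwise some $w$ would give the two factors opposite signs. Thus $u$ is a positive multiple of $q$, and $\|u-y\|<2\varepsilon$. As $\varepsilon$ was arbitrary, $y\in\mathcal K$.

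STEP 2. Choice of the parameters.

Let $\{w^{(j)}\}_{j\ge2}$ be a sequence in the unit sphere, every tail of which is dense. We choose the parameters in stages $j=2,3,\dots$. Suppose that stage $j$ starts at $x\ne0$, and choose $k$ with $\theta_k^2<2^{-j}$.

By Step 1, we can use zero weights to bring the iterate as close as we wish to $\|x\|w^{(j)}$, and afterwards to $\|x\|ie_k$. Next take one step with $(\alpha_n,\lambda_n)=(0,1)$, followed by $j$ steps with $(\alpha_n,\lambda_n)=(1/j,0)$. Since $P(ie_k)=ie_k$, these last $j+1$ steps multiply the squared norm of $ie_k$ by
$$\Big(1-\tfrac1j\big(1-\tfrac1j\big)|1-e^{i\theta_k}|^2\Big)^j\ge1-\theta_k^2>1-2^{-j}.$$
We can therefore arrange that some iterate of the stage is at distance less than $2^{-j}$ from $\|x\|w^{(j)}$, and that the last iterate has norm greater than $(1-2^{-j})\|x\|$.

These inequalities are strict and the stage is finite. They persist when its zero steps are replaced by sufficiently small positive steps. Make this replacement, and begin stage $j+1$ from the resulting point.

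Each stage contributes at least $1/2$ to $\sum a_n$ and at least $1$ to $\sum\ell_n$. Thus (D) holds, and $\alpha_n\to0$ by construction. The norms $\|x_n\|$ are nonincreasing, with limit
$$\rho\ge\|x_0\|\prod_{j\ge2}(1-2^{-j})\ge\|x_0\|/2.$$
Stage $j$ contains an iterate whose distance from $\rho w^{(j)}$ tends to zero as $j\to\infty$. Hence every point of norm $\rho$ is a norm cluster point, and there are no others. □
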